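\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\operatorname{\mathbf E}}
\newcommand{\one}{\mathbf 1}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\OPTo}{\mathrm{OPT}_{\mathrm{open}}}
\newcommand{\OPTs}{\mathrm{OPT}_{\mathrm{sealed}}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\SRev}{\mathrm{SRev}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\F}{\mathcal F}
\newcommand{\cP}{\mathcal P}

\title{From Sequential to Static Auctions:\\ Many Independent Bidders with ex-post Participation Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller faces $m$ bidders for $k$ days. Types are drawn independently across bidders and days from known finite distributions, and no bidder may have negative utility on any day. A type is an arbitrary nonnegative valuation, and each day's feasible outcomes form an arbitrary downward-closed set. We give two reductions of revenue maximization, under Bayesian incentive constraints, to static problems.

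First, suppose the seller can withhold all results, including a bidder's own, until the last day. Then a $(1-\epsilon)$-optimal mechanism keeps one rank per bidder and randomizes each day over virtual welfare maximizers. It can be found in time polynomial in $m$, $k$, the input size and $1/\epsilon$, provided that one day's virtual welfare maximizers and their interim values can be computed efficiently. This holds for additive bidders and any number of items.

Second, whatever the bidders are told, the optimal revenue lies between $\max\{\SRev,G^*/4\}$ and $2\,\SRev+G^*$. Here $\SRev$ is the revenue from running an optimal static auction each day, and $G^*$ is the most welfare that static allocation rules can retain when each bidder removes one day's value by an optimal stopping rule. This yields a simple $6$-approximation that remains truthful when the whole history is public.
\end{abstract}

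\section{Introduction}

How should a publisher sell a month of advertising slots to a thousand advertisers, each of whom finds out only in the morning what that day's slots are worth? She could charge each of them his expected surplus in advance, but some would then pay more than they receive. Suppose instead that she guarantees that no day's bill exceeds the value of that day's allocation. This is ex-post individual rationality (IR). Linking the days can still be very profitable.

\begin{example}[Papadimitriou et al.~\cite{PPPR}]\label{ex:intro}
There is one buyer and there are two days. His value $v_1$ equals $2^j$ with probability $2^{-j}$ for $j=1,\dots,\ell$, and is zero otherwise. His value $v_2$ has the same form with $j=1,\dots,2^\ell$. Neither day alone yields revenue above $2$. Now let him take the first item at the price he reports, and give him the second for free with probability $2^{-\ell}$ times that report. Since $\E v_2=2^\ell$, he is willing to tell the truth, and the revenue is $\E v_1=\ell$.
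\end{example}

Ashlagi, Daskalakis and Haghpanah~\cite{ADH} solved this problem for one buyer and one item per day. They gave a recursion on the utility promised to the buyer, an approximation scheme, and a simple $2$-approximation. Their recursion for $m$ bidders passes a function of $m$ promises from each day to the one before, and the later approximation scheme of~\cite{MLTZ19} likewise needs $m$ to be constant. Static auctions do not have this difficulty. There, revenue maximization with any number of bidders reduces to virtual welfare maximization~\cite{Myerson,CDW12,CDW13}. We ask whether the dynamic problem reduces to static problems in the same generality, and what determines the gain from linking the days.

\paragraph{Results.}
We allow any number of bidders and days, arbitrary valuations within a day (including complements), and arbitrary downward-closed constraints within a day. Types have finite support and are independent across bidders and days. Incentive constraints are Bayesian.

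With several bidders it matters what they are told. In an \emph{open} mechanism all past reports are public, as in~\cite{ADH}. In a \emph{sealed} mechanism a bidder sees no outcome or payment until the last day is over. The publisher can run a sealed mechanism if she reports results with the monthly invoice. So can a seller whose buyers inspect lots one at a time and collect them at closing. No other feedback policy earns more.

Our first result solves the sealed problem (Theorem~\ref{thm:fptas}). For every $\epsilon$ there is a $(1-\epsilon)$-optimal sealed mechanism in which each bidder has one of polynomially many \emph{ranks}, updated from his own reports alone. Each day's allocation is drawn from a fixed distribution over virtual welfare maximizers, and a bidder's virtual valuation depends only on his rank and his current report. If one day's virtual welfare maximizers and their interim values can be computed in polynomial time, the mechanism can be found in time polynomial in $m$, $k$, the input size and $1/\epsilon$. It is exactly truthful and exactly ex-post IR. The condition holds for single items, for position auctions, and for many items with additive bidders.

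Our second result holds for every feedback policy (Theorem~\ref{thm:six}). Fix a static allocation rule for each day, ignoring incentives. Let each bidder watch his interim values arrive and, like a gambler in an optimal stopping problem, take away one of them. Let $G^*$ be the largest expected welfare that can be left over. In Example~\ref{ex:intro} the gambler waits for the second item and leaves exactly $\ell$. Writing $\SRev$ for the sum of the optimal static revenues, we prove
\[
\max\{\SRev,\;G^*/4\}\ \le\ \OPTo\ \le\ \OPTs\ \le\ 2\,\SRev+G^* .
\]
The revenue $G^*/4$ is earned by an open mechanism that stores one bit per bidder. So a simple open mechanism is a $6$-approximation, even against the sealed optimum. It follows that linking the days gains at most a factor $4+\ln(kd)$ when each distribution has at most $d$ types (Corollary~\ref{cor:log}).

The open optimum can be strictly smaller than the sealed one (Appendix~\ref{app:gap}), and for open mechanisms we prove only the factor $6$. Appendix~\ref{app:blackbox} gives approximately truthful versions of both constructions, with additive error, that use an allocation algorithm only as a black box.

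\paragraph{Our Approach.}
In a sealed mechanism, a bidder's promised utility can be taken to depend on his own reports alone. The bidders still compete for the goods, so the distributions of their promises must be chosen together. If we fix a grid of promises and optimize their probabilities, the supply constraints contain products of variables. We do the reverse: we fix the probabilities and optimize the promises. Each bidder is in one of $N$ equally likely ranks on every day, so each day is a static auction with a known prior. Keeping the promises from one day to the next is a majorization condition. Once the ranks are sorted, this condition is convex in both days' variables together, and the whole problem becomes one linear program.

For the second result, we first show that ex-post IR leaves a bidder at least his information rent on one day chosen by any stopping rule. This bounds revenue by static revenue plus the welfare of a \emph{random} set of bidders, those who do not stop that day. An allocation rule might gain a great deal by adapting to this set, whereas our simple mechanism cannot adapt to it at all. The main step (Lemma~\ref{lem:interp}) shows that the gain is at most the optimal static revenue, in every downward-closed environment. We move continuously from random participation to deterministic weights, and find that welfare is lost along the way at a rate given by the payments in a VCG auction.

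\paragraph{Related Work.}
Papadimitriou et al.~\cite{PPPR} find optimal randomized mechanisms for a constant number of bidders by a linear program over the full joint distribution, which is exponentially large for independent days. In parallel with~\cite{ADH}, Mirrokni, Paes Leme, Tang and Zuo~\cite{MLTZ16} treated one buyer with several items per day. They obtain an approximation scheme and a $3$-approximation built on optimal static mechanisms. For one item per day, the same authors prove a virtual welfare characterization and an approximation scheme for constantly many buyers~\cite{MLTZ19}. They also give a $5$-approximation for many buyers that needs no knowledge of future distributions~\cite{MLTZ20}. These two papers require truthfulness for every realization of the other buyers' values. Their mechanisms are therefore more robust than ours, and their benchmark is smaller.

Liu and Psomas~\cite{LP} bound revenue, for one item per day, by the static revenue of one fixed day plus the welfare of the other days. This corresponds to the case of our argument in which everyone stops on the same fixed day. Our benchmark is also an online counterpart of the welfare from non-favorite items in~\cite{CDW16}.

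We borrow several tools. Tables of interim values and their decomposition come from Cai, Daskalakis and Weinberg~\cite{CDW12,CDW13}. Matching types to surrogates comes from~\cite{HKM,BH}. Lemma~\ref{lem:kernel} is a finite form of a classical coupling theorem~\cite{Strassen}; see~\cite{KMS} for majorization in static design. The lottery in our simple mechanism is adapted from Example~\ref{ex:intro}, and scaling the allocation by a factor that depends only on the past is taken from the $2$-approximation of~\cite{ADH}.

\section{Preliminaries}

There are bidders $i\in[m]$ and days $t\in[k]$. On day $t$ the seller chooses an outcome $o=(o^1,\dots,o^m)$ from a finite nonempty set $\F_t$. This set is \emph{downward closed}: replacing any $o^i$ by the null outcome $\emptyset$ preserves feasibility. At the start of day $t$, bidder $i$ learns his type $v^i_t$, a nonnegative function of $o^i$ with $v_t^i(\emptyset)=0$. It is drawn from a finite set $T^i_t$ with probabilities $f^i_t(v)>0$, independently of all other types. For a lottery $X$ we write $v(X)$ for its expected value. Utilities are quasilinear and additive over days. Let $n=\sum_{i,t}|T^i_t|$, so that $mk\le n$. We drop the indices $i$ and $t$ when they are fixed.

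A mechanism collects reports each day, and chooses that day's outcome and payments from the reports so far, possibly at random. It is \emph{ex-post IR} if a truthful bidder's utility is nonnegative on every day in every realization. In all our mechanisms a bidder pays his reported value for the realized outcome minus a nonnegative \emph{rebate}, so ex-post IR is automatic. As in~\cite{ADH}, payments may be negative.

A mechanism is an \emph{open} truthful mechanism if, after every history of everyone's past reports and for every current type, telling the truth from then on is a best response to the others doing so. This is the periodic incentive compatibility of~\cite{ADH}. It is a \emph{sealed} truthful mechanism if telling the truth is a Bayes--Nash equilibrium when each bidder observes only his own types. Let $\OPTo\le\OPTs$ be the suprema of expected revenue over ex-post IR mechanisms of the two kinds.

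\subsection{Tools for a Single Day}

Suppose that in a one-day mechanism, a bidder who truthfully reports $v$ gets the interim lottery $X(v)$ and interim utility $u(v)$. The mechanism is Bayesian incentive compatible and interim IR if, for every bidder,
\begin{equation}\label{eq:bic}
u(v)\ge 0\quad\text{and}\quad u(v)\ \ge\ u(v')+(v-v')(X(v'))\qquad\text{for all }v,v'.
\end{equation}
We call such a mechanism a \emph{static auction}. Using $u(v)$ as the rebate makes it ex-post IR without changing any interim quantity. Let $\Rev_t$ be the optimal revenue of a static auction for day $t$, and let $\SRev=\sum_t\Rev_t$. Then $\SRev\le\OPTo$. Offering $o^i$ to bidder $i$ alone at the price $v(o^i)$ earns at least $f^i_t(v)\,v(o^i)$. Summing over all types gives
\begin{equation}\label{eq:scale}
\sum_{i,t}\E\max_{o\in\F_t}v^i_t(o^i)\ \le\ n\cdot\SRev .
\end{equation}

\paragraph{Tables.}
Give each bidder an independent uniform \emph{rank} $r\in[N]$; the case $N=1$ is the ordinary one. An allocation rule maps profiles of pairs $(r^i,v^i)$ to lotteries over $\F_t$. If $X^i(r,v')$ is the interim lottery of the pair $(r,v')$, the \emph{table} of the rule has entries
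\[
w^i(r,v',v)=v\big(X^i(r,v')\big).
\]
The tables form a polytope $\cP_t$. A linear function $\sum c^i(r,v',v)\,w^i(r,v',v)$ equals $\E\sum_i\phi^i_{r^i,v^i}(o^i)$, where
\[
\phi^i_{r,v'}=\frac{N}{f^i(v')}\sum_v c^i(r,v',v)\,v .
\]
It is therefore maximized by a \emph{virtual welfare maximizer}, a rule that maximizes $\sum_i\phi^i_{r^i,v^i}(o^i)$ at every profile. Hence every table is the table of a distribution over virtual welfare maximizers.

\begin{definition}
Let values be integers and probabilities be rational, written in binary. An environment is \emph{tractable} if, given $t$, $N$ and rational coefficients $c$, one can find an efficiently computable virtual welfare maximizer and its table in time polynomial in $N$ and the size of the input and of $c$.
\end{definition}

Additive bidders are tractable for any number of items, even if a bidder's values for the items of one day are correlated. Each item goes to the highest positive virtual value, with ties broken by index, and the probability of winning it is a product over the other bidders. Position auctions are also tractable, because the distribution of the number of bidders ahead of a given one can be found by dynamic programming.

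We use the following consequence of the equivalence of optimization and separation~\cite{GLS}, as in~\cite{CDW12,CDW13}. In a tractable environment, a linear program with explicit constraints and the additional constraints $w_t\in\cP_t$ can be solved in polynomial time. Each $w_t$ in the solution can be decomposed, in polynomial time, into a distribution over polynomially many virtual welfare maximizers.

\paragraph{Surrogates.}
Suppose each bidder has a flag $z^i\in\{0,1\}$, and the pairs $(v^i,z^i)$ are independent across bidders. Fix any allocation rule on these pairs. For a given bidder let $g(\sigma)=\Pr[v^i=\sigma,\,z^i=1]$. When $g(\sigma)>0$, let $X(\sigma)$ be the interim lottery of the pair $(\sigma,1)$. Below, $\sigma$ ranges over these types and $v$ over all types. Consider the program
\begin{equation}\label{eq:dual}
\min_{u,\pi\ge0}\ \sum_v f(v)u(v)+\sum_\sigma g(\sigma)\pi(\sigma)
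\qquad\text{s.t.}\quad u(v)+\pi(\sigma)\ge v(X(\sigma))\quad\forall v,\sigma .
\end{equation}
Part (a) of the next lemma is the construction of~\cite{HKM,BH}.

\begin{lemma}\label{lem:match}
(a) Given an optimal solution $(u^i,\pi^i)$ of \eqref{eq:dual} for each bidder, there is a static auction in which bidder $i$ has interim utility $u^i$ and expected payment $\sum_\sigma g^i(\sigma)\pi^i(\sigma)$.

(b) Suppose each bidder has prices $p(\sigma)$ such that
\[
\sigma(X(\sigma))-p(\sigma)\ \ge\ \max\{0,\ \sigma(X(\sigma'))-p(\sigma')\}\qquad\text{for all }\sigma,\sigma'.
\]
Then $\sum_i\sum_\sigma g^i(\sigma)p^i(\sigma)\le\Rev$.
\end{lemma}

\begin{proof}
(a) Program \eqref{eq:dual} is dual to maximizing $\sum\mu(v,\sigma)\,v(X(\sigma))$ over $\mu\ge0$ with marginals at most $f$ and $g$. Take an optimal $\mu$. A bidder who reports $v$ is matched to $\sigma$ with probability $\mu(v,\sigma)/f(v)$. He then pays $\pi(\sigma)$, is represented in the allocation rule by $(\sigma,1)$, and receives that pair's outcome. An unmatched bidder pays nothing and receives $\emptyset$. His representative is drawn from the probability mass of pairs that $\mu$ leaves unused.

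Under truthful reporting the representatives have the original distribution, so a match with $\sigma$ yields $X(\sigma)$. No report gives type $v$ more than $u(v)$, by feasibility in \eqref{eq:dual}. By complementary slackness, the truth gives exactly $u(v)$, and every $\sigma$ with $\pi(\sigma)>0$ is matched with probability $g(\sigma)$.

(b) Let $u^0(\sigma)=\sigma(X(\sigma))-p(\sigma)$, and let $(u,\pi)$ be optimal in \eqref{eq:dual}. Replace $\pi$ by $\max(\pi,p)$, and replace $u$ by $\min(u,u^0)$ on the types with $g>0$. The hypothesis shows that the result is feasible. Since $u(\sigma)+\pi(\sigma)\ge u^0(\sigma)+p(\sigma)$, the increase in $\pi(\sigma)$ is at most the decrease in $u(\sigma)$. As $g\le f$, the result is still optimal. Now apply (a).
\end{proof}

\section{Optimal Sealed Mechanisms}

We start with an exponentially large program that bounds the revenue under every feedback policy. Let $\omega^i=(v^i_1,\dots,v^i_k)$ and $\omega=(\omega^1,\dots,\omega^m)$. The variables are lotteries $x_t(\omega)$ over $\F_t$, which may even depend on the future, and total utilities $W^i(\omega^i)$. Condition on bidder $i$'s earlier types being $h=(v^i_1,\dots,v^i_{t-1})$ and his current type being $v$. Let $X^i_t(h,v)$ be the conditional law of his outcome on day $t$, and let $W^i_t(h,v)$ be the conditional expectation of $W^i$. Put $W^i_0=\E W^i$. Define
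\begin{align}
\OPT=\max_{x,\ W\ge0}\quad&\E\sum_i\Big(\sum_t v^i_t(x^i_t)-W^i\Big)\label{eq:relax}\\
\text{s.t.}\quad&W^i_t(h,v)\ \ge\ W^i_t(h,v')+(v-v')\big(X^i_t(h,v')\big)\qquad\forall i,t,h,v,v'.\label{eq:relaxIC}
\end{align}

\begin{lemma}\label{lem:relax}
Consider any mechanism, with any feedback, and any Bayes--Nash equilibrium in which each bidder's expected total utility given $\omega^i$ is nonnegative. Its revenue is at most $\OPT$. This remains true if each bidder knows $\omega^i$ from the start.
\end{lemma}

\begin{proof}
Let $x_t(\omega)$ be the law of the equilibrium outcome on day $t$, and let $W^i(\omega^i)$ be bidder $i$'s expected total utility given $\omega^i$. Then \eqref{eq:relax} is the revenue. When his first $t$ types are $(h,v)$, the bidder can behave exactly as if they were $(h,v')$. By independence, his later types and the course of play then have the same joint law as they have in equilibrium given $(h,v')$. The only difference is that he values the outcome of day $t$ by $v$ rather than $v'$. So this deviation earns the right side of \eqref{eq:relaxIC}.
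\end{proof}

In particular $\SRev\le\OPTo\le\OPTs\le\OPT$.

\subsection{A Linear Program over Ranks}

We replace a bidder's history by a rank in $[N]$ that is uniform on every day. Let $C_t(r)$ be the utility promised to rank $r$ at the start of day $t$. Let $U_t(r,v)$ be what he is owed, including that day's utility, after he reports $v$. We need to know when these debts can be honored by moving bidders among the next day's ranks.

\begin{lemma}\label{lem:kernel}
Let $Y$ be a random variable with finite support, let $U$ be a real function on that support, and let $C(1)\le\dots\le C(N)$. The following are equivalent.
\begin{enumerate}
\item There is a transition rule from $Y$ to a rank $r'$ such that $r'$ is uniform on $[N]$ and $\E[C(r')\mid Y]\le U(Y)$.
\item For every $j\in[N]$, $\ \E\,(C(j)-U(Y))^+\le\frac1N\sum_{r\le j}(C(j)-C(r))$.
\end{enumerate}
\end{lemma}

\begin{proof}
The right side in (2) is $\E(C(j)-C(r'))^+$ for uniform $r'$. So (1) implies (2) by Jensen's inequality.

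Assume (2). Let $A$ be an event of probability $\alpha>0$, and let $j=\lceil N\alpha\rceil$. Then
\begin{equation}\label{eq:lowest}
\E[U\one_A]\ \ge\ \alpha C(j)-\E(C(j)-U)^+\ \ge\ \int_0^\alpha C(\lceil Ns\rceil)\,ds .
\end{equation}
The functions $U$ that satisfy (1) form a polyhedron that is closed under increasing coordinates. If ours lies outside it, there is $\lambda\ge0$ with $\E[\lambda(Y)U(Y)]<\E[\lambda(Y)C(r')]$ for every transition rule that makes $r'$ uniform. Take the rule that assigns lower ranks to larger values of $\lambda(Y)$. For each event $A=\{\lambda(Y)>a\}$, the expectation $\E[C(r')\one_A]$ equals the integral in \eqref{eq:lowest}, so it is at most $\E[U\one_A]$. Integrating over $a\ge0$ gives a contradiction.
\end{proof}

The left side of (2) is convex in $(U,C)$ jointly and the right side is linear. So (2) can be written as linear constraints, using one auxiliary variable for each positive part.

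\begin{definition}[The rank program]
Put $C^i_{k+1}\equiv0$. Below, $r$ is uniform on $[N]$ and $v\sim f^i_t$ in all expectations. Let $\LP_N$ be the maximum of
\[
\sum_{i,t}\E\, w^i_t(r,v,v)-\sum_i\E\, C^i_1(r)
\]
over $w_t\in\cP_t$, $U^i_t$ and $C^i_t$, subject to the following for all $i,t,r,j,v,v'$:
\begin{align}
&U^i_t(r,v)\ \ge\ U^i_t(r,v')+w^i_t(r,v',v)-w^i_t(r,v',v'),\label{eq:a}\\
&C^i_t(r)=\E_v\,U^i_t(r,v),\qquad 0\le C^i_t(1)\le\dots\le C^i_t(N),\label{eq:b}\\
&\E_{r,v}\big(C^i_{t+1}(j)-U^i_t(r,v)\big)^+\ \le\ \frac1N\sum_{r'\le j}\big(C^i_{t+1}(j)-C^i_{t+1}(r')\big).\label{eq:c}
\end{align}
\end{definition}

We next show that polynomially many ranks suffice. It is not enough to sort the promises into $N$ groups and average within groups, because a rare bidder who is owed nothing cannot be moved into a group with a positive average. We avoid this by dropping the top group each day and adding a bottom group that is owed nothing.

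\begin{lemma}\label{lem:discretize}
$\LP_N\ge(1-kn/N)\,\OPT$.
\end{lemma}

\begin{proof}
Fix an optimal solution $(x,W)$ of \eqref{eq:relax}. For each bidder, using independent coins, we define indicators $a_t$ that record whether he is still active. Let $a_0=1$, and write $Z_t=a_tW_t(v_1,\dots,v_t)\ge0$. At the start of day $t$, split the distribution of $Z_{t-1}$ into $N$ equally likely groups in increasing order, breaking ties with a fresh coin. Let $\rho_t\in[N]$ be the bidder's group. Set
\[
(a_t,r_t)=\begin{cases}(a_{t-1},\ \rho_t+1)&\text{if }\rho_t<N,\\ (0,\ 1)&\text{if }\rho_t=N.\end{cases}
\]
Then $r_t$ is uniform. The triple $(h,a_t,r_t)$, where $h=(v_1,\dots,v_{t-1})$, is independent of $v_t$. Different bidders' processes are independent.

Draw an outcome from $x_t(\omega)$ and give $\emptyset$ to every bidder with $a_t=0$. The conditional law of the result, given the profile $(r^i_t,v^i_t)_i$, is an allocation rule. Let $w_t\in\cP_t$ be its table, and define $U_t$ by the same averaging:
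\[
w_t(r,v',v)=\E\big[a_t\,v(X_t(h,v'))\mid r_t=r\big],\qquad
U_t(r,v)=\E\big[a_tW_t(h,v)\mid r_t=r\big].
\]
Averaging \eqref{eq:relaxIC} gives \eqref{eq:a}.

Let $C_t(r)=\E_vU_t(r,v)$. Since $\E_vW_t(h,v)=W_{t-1}(h)$, we have
\[
C_t(1)=0,\qquad C_t(r)=\E[Z_{t-1}\mid\rho_t=r-1]\quad\text{for }r\ge2 .
\]
This gives \eqref{eq:b}. It also gives $C_{t+1}(\rho_{t+1})\le Z_t$ almost surely for $t<k$, because $Z_t$ is nonnegative and is at least the mean of the group below its own. Now $U_t(r_t,v_t)=\E[Z_t\mid r_t,v_t]$, and $\rho_{t+1}$ is uniform. So the law of $\rho_{t+1}$ given $(r_t,v_t)$ satisfies part (1) of Lemma~\ref{lem:kernel}, and \eqref{eq:c} follows. For $t=k$, constraint \eqref{eq:c} says only that $U_k\ge0$.

Finally, $\E C_1(r)\le\E W$. The event $a_t=0$ has probability at most $k/N$ and is independent of $v_t$. By \eqref{eq:scale}, the total welfare lost is at most $(k/N)\,n\,\SRev\le(kn/N)\,\OPT$.
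\end{proof}

\subsection{The Mechanism and the FPTAS}

\begin{theorem}\label{thm:fptas}
Consider any downward-closed environment with independent, finitely supported types. For every $\epsilon\in(0,1)$, the following sealed mechanism is truthful and ex-post IR, and earns at least $(1-\epsilon)\OPT$. In particular $\OPTs=\OPT$.
\begin{enumerate}
\item[0.] (Pre-processing) Solve the rank program with $N=\lceil kn/\epsilon\rceil$. Decompose each $w_t$ into a distribution over virtual welfare maximizers. For each $i$ and $t$, find a transition rule from $(r,v)$ to $r'$ for $U^i_t$ and $C^i_{t+1}$, as in Lemma~\ref{lem:kernel}. Give the bidders independent uniform ranks.
\item[1.] On day $t$, draw a virtual welfare maximizer and apply it to the ranks and reports. A bidder with rank $r$ and report $v$ pays his reported value for his outcome minus the rebate $U^i_t(r,v)-\E[C^i_{t+1}(r')\mid r,v]$. His new rank $r'$ is drawn from his transition rule, using fresh coins.
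\end{enumerate}
In a tractable environment the mechanism can be computed and run in time polynomial in $m$, $k$, the input size and $1/\epsilon$.
\end{theorem}

\begin{proof}
The transition rules exist by \eqref{eq:b}, \eqref{eq:c} and Lemma~\ref{lem:kernel}, and they make the rebates nonnegative. So the mechanism is ex-post IR.

Fix a bidder and let the others be truthful. By induction on $t$, the others' ranks on day $t$ are uniform. They are independent of each other, of the current types, and of everything our bidder has seen or done. This stays true if we tell him his own ranks. Hence, if he has type $v$ and rank $r$ and reports $v'$, his expected value for that day's outcome is $w_t(r,v',v)$.

We claim that his best expected utility from day $t$ on, before he sees $v_t$, is $C_t(r)$, and that truthful reporting attains it. This is trivial for $t=k+1$. If it holds for $t+1$, then reporting $v'$ on day $t$ and continuing optimally gives
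\[
w_t(r,v',v)-w_t(r,v',v')+U_t(r,v').
\]
By \eqref{eq:a} this is at most $U_t(r,v)$, with equality for $v'=v$. By \eqref{eq:b} its mean is then $C_t(r)$. This proves the claim and truthfulness.

Revenue is welfare minus $\sum_i\E C^i_1(r)$. This equals $\LP_N$, and Lemma~\ref{lem:discretize} gives the bound. Apart from $w_t\in\cP_t$, the rank program has polynomially many variables and constraints, and each transition rule solves an explicit linear system of inequalities. This gives the running time.
\end{proof}

By the last sentence of Lemma~\ref{lem:relax}, the theorem also says something about static multi-item auctions. Consider $k$ items and additive bidders with independent values. Finding the optimal static auction is \#P-hard even for one bidder~\cite{DDT}. But suppose the seller can make the bidders learn and report their values one item at a time. Then in polynomial time she can earn at least $1-\epsilon$ times the optimal static revenue, with ex-post IR. For one buyer, the comparison between sequential and static selling is studied in the journal version of~\cite{ADH}.

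\section{A Simple 6-approximation}

The proof of Theorem~\ref{thm:fptas} needs each bidder to know nothing about the others' ranks. We now give a mechanism that tolerates any feedback.

\subsection{The Stopping Benchmark}

Fix a bidder and nonnegative functions $b_t$ on $T_t$. A \emph{stopping rule} $\tau\in[k]\cup\{\infty\}$ decides whether to stop on day $t$ from $v_1,\dots,v_t$ and private coins. Define
\[
G(b)=\min_\tau\ \E\sum_{t\ne\tau}b_t(v_t).
\]
The optimal stopping values satisfy $V_{k+1}=0$ and $V_t=\E\max(b_t,V_{t+1})$. Therefore
\begin{equation}\label{eq:Gformula}
G(b)=\sum_t\E\, b_t-V_1=\sum_t\E\min(b_t,V_{t+1}).
\end{equation}

\begin{definition}
Given a static allocation rule for each day, let $b^i_t(v)=v(X^i_t(v))$ be the interim value of type $v$. The \emph{stopping benchmark} $G^*$ is the maximum of $\sum_iG(b^i)$ over all such rules. No incentive constraints are imposed.
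\end{definition}

A stopping rule matters only through $q_t(v)=\Pr[\tau\ne t\mid v_t=v]$. The possible $q$ form the polytope $Q$ defined by
\[
0\ \le\ 1-q_t(v)\ \le\ 1-\sum_{s<t}\E[1-q_s(v_s)]\qquad\forall t,v .
\]
Indeed, the right side is $\Pr[\tau\ge t]$. Conversely, any such $q$ is realized by stopping with probability equal to the middle term divided by the right side. Thus $G(b)=\min_{q\in Q}\sum_t\E[q_tb_t]$. The minimax theorem gives
\begin{equation}\label{eq:minimax}
G^*=\min_{q^1\in Q^1,\dots,q^m\in Q^m}\ \sum_t\E\max_{o\in\F_t}\sum_iq^i_t(v^i_t)\,v^i_t(o^i).
\end{equation}

\subsection{An Upper Bound on Revenue}

The next lemma concerns a single day. It says that knowing which bidders count, rather than only their chances of counting, is worth at most the static revenue.

\begin{lemma}\label{lem:interp}
Let the pairs $(v^i,y^i)$, with $y^i\in\{0,1\}$, be independent across bidders, and let $q^i(v)=\Pr[y^i=1\mid v^i=v]$. Then
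\[
\E\max_{o\in\F}\sum_iy^i\,v^i(o^i)\ \le\ \Rev+\E\max_{o\in\F}\sum_iq^i(v^i)\,v^i(o^i).
\]
\end{lemma}

\begin{proof}
For $s\ge1$ consider the following market. Type $v$ of bidder $i$ is \emph{light} if $s\,q^i(v)<1$ and \emph{heavy} otherwise. A light type is present with probability $s\,q^i(v)$, independently across bidders. It bids $v$ if present and zero if absent. A heavy type is always present and bids the valuation $s\,q^i(v)\,v$.

Let $o$ maximize the sum of the bids, with a fixed rule for ties. Let $M$ be this maximum, and let $M_{-i}$ be the maximum when $i$'s bid is replaced by zero. Put $H(s)=\E M$. Then $H(1)$ is the left side of the lemma. For large $s$ every type with $q^i(v)>0$ is heavy, so $H(s)/s$ is the last term of the lemma.

Let $z^i=1$ if bidder $i$ is light and present, and $z^i=0$ otherwise. When $z^i=1$ his VCG payment is $p^i=v^i(o^i)-(M-M_{-i})$. Let $P(s)=\sum_i\E[z^ip^i]$. We first claim that
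\begin{equation}\label{eq:Ps}
P(s)\le\Rev .
\end{equation}
The outcome is a function of the independent pairs $(v^i,z^i)$. A light and present type bids its true valuation. Since VCG is truthful and individually rational, this type has nonnegative utility and does not gain by making the bid of another light type. The same holds in expectation over the other bidders. So Lemma~\ref{lem:match}(b) applies to the interim VCG payments and gives \eqref{eq:Ps}.

Next we differentiate $H$. It is a finite sum of terms, each a continuous piecewise polynomial probability times a continuous piecewise linear maximum. So $H$ is continuous, and outside a finite set of values of $s$ we may use the product rule.

The presence probability of a light type is proportional to $s$, and its presence adds $M-M_{-i}$ to the maximum. So the probabilities contribute $\sum_i\E[z^i(M-M_{-i})]$ to $sH'(s)$. Wherever $M$ is differentiable, its derivative is that of the sum of the bids at a maximizing outcome. Heavy bids are proportional to $s$ and light bids are constant. So the maxima contribute the expected heavy bids at $o$, which sum to $H(s)-\sum_i\E[z^iv^i(o^i)]$. Adding the two contributions,
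\[
sH'(s)=H(s)-P(s),\qquad\text{so}\qquad\Big(\frac{H(s)}s\Big)'=-\frac{P(s)}{s^2}\ \ge\ -\frac{\Rev}{s^2}.
\]
Integrating from $1$ to $\infty$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:upper}
$\OPT\le2\,\SRev+G^*$.
\end{lemma}

\begin{proof}
Let $(x,W)$ be optimal in \eqref{eq:relax}. For a bidder, a day $t$ and a history $h$, define
\begin{align*}
\gamma_t(h)&=\max\Big\{0,\ \max_{v'}\big[W_t(h,v')-v'(X_t(h,v'))\big]\Big\},\\
u_t(h,v)&=W_t(h,v)-\gamma_t(h),\\
p_t(h,v)&=v(X_t(h,v))-u_t(h,v).
\end{align*}
By construction $p_t\ge0$ and $u_t\le W_t$. By \eqref{eq:relaxIC} and the nonnegativity of $W$ and of values, $u_t\ge0$. So $X_t(h,\cdot)$ and $u_t(h,\cdot)$ satisfy \eqref{eq:bic} for each $h$.

Consider the one-day mechanism that samples the types of all other days, applies $x_t$, and gives each bidder the rebate $\E_hu_t(h,v)$. Averaging over $h$ shows that it is a static auction. Hence
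\begin{equation}\label{eq:staticpart}
\sum_i\E\,p^i_t\le\Rev_t .
\end{equation}

Let $\tau^1,\dots,\tau^m$ be stopping rules, with independent coins, that attain the minimum in \eqref{eq:minimax}. For each bidder, the event $\tau=t$ depends only on his coins and his first $t$ types. Using $W\ge0$, then $W_t\ge u_t$, and then $p_t\ge0$, we get
\[
\E W\ \ge\ \sum_t\E[W_t\one_{\tau=t}]\ \ge\ \sum_t\E[u_t\one_{\tau=t}]\ \ge\ \sum_t\E[v_t(x_t)\one_{\tau=t}]-\sum_t\E\,p_t .
\]
Substituting this in \eqref{eq:relax} and using \eqref{eq:staticpart},
\[
\OPT\ \le\ \SRev+\sum_t\E\max_{o\in\F_t}\sum_i\one_{\tau^i\ne t}\,v^i_t(o^i).
\]
For each $t$ the pairs $(v^i_t,\one_{\tau^i\ne t})$ are independent across bidders. By Lemma~\ref{lem:interp} and \eqref{eq:minimax}, the last sum is at most $\SRev+G^*$.
\end{proof}

\subsection{The Membership Mechanism}

Take any static allocation rules, with interim values $b^i_t$. Apply Lemma~\ref{lem:match}(a) to each day with all flags equal to $1$. We obtain static auctions $\mathcal A_t$ with interim utilities $u^i_t$ and expected payments $\E\pi^i_t$, where
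\begin{equation}\label{eq:cover}
u^i_t(v)+\pi^i_t(v)\ge b^i_t(v)\qquad\text{and}\qquad\pi^i_t(v)\ge0 .
\end{equation}
Let $S^i_t=\sum_{s>t}\E u^i_s$, and let $e^i_t(v)=\min\{u^i_t(v),S^i_t\}$.

\begin{definition}[Membership mechanism]
No bidder is a member at the start. On day $t$ the seller runs $\mathcal A_t$ on all reports, whatever the history. A bidder $i$ who reports $v$ is treated as follows.
\begin{itemize}
\item A member receives his outcome and pays its reported value minus the rebate $u^i_t(v)$.
\item For a non-member a fair coin is tossed. On heads he receives his outcome and pays its reported value minus the smaller rebate $u^i_t(v)-e^i_t(v)$. On tails he receives $\emptyset$ and pays nothing. In both cases he becomes a member, for all later days, with probability $e^i_t(v)/S^i_t$. We read $0/0$ as $1$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:member}
The membership mechanism is ex-post IR and is an open truthful mechanism, even if all past coin tosses are public. Its revenue is at least $\frac14\sum_iG(b^i)$.
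\end{lemma}

\begin{proof}
Outcomes are feasible by downward closure, and all rebates are nonnegative. Fix a bidder and let the others be truthful from now on. The history affects him only through his own status. We claim that after day $t$ the future is worth $S_t$ to a member and $S_t/2$ to a non-member, and that truthful reporting attains these values.

The claim is trivial for $t=k$. Assume it for $t$ and consider day $t$. Let $X_t$ be his interim lottery in $\mathcal A_t$. A member simply faces $\mathcal A_t$. A non-member of type $v$ who reports $v'$ obtains
\[
\tfrac12\big[(v-v')(X_t(v'))+u_t(v')-e_t(v')\big]+\frac{S_t}2+\frac{e_t(v')}{S_t}\cdot\frac{S_t}2 .
\]
The terms in $e_t(v')$ cancel. By \eqref{eq:bic} the rest is at most $(u_t(v)+S_t)/2$, with equality for $v'=v$. Its mean is $S_{t-1}/2$. This proves the claim and truthfulness.

Let $\tau$ be the day on which he wins membership. It is a stopping rule. His status on day $t$ is independent of $v_t$, so his expected total payment is at least
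\[
\frac12\sum_t\E\pi_t+\frac D2,\qquad\text{where }D=\sum_t\Pr[\tau\ge t]\,\E e_t .
\]
We bound the rents before and after $\tau$ by $D$. First,
\[
\E\sum_{t>\tau}u_t=\sum_t\Pr[\tau=t]\,S_t=D .
\]
Second, $u_t(1-e_t/S_t)\le e_t$, since either $e_t=u_t$ or $e_t/S_t=1$. Hence
\[
\E\sum_{t<\tau}u_t=\sum_t\Pr[\tau\ge t]\,\E[u_t(1-e_t/S_t)]\le D .
\]
By \eqref{eq:cover}, $G(b)\le\E\sum_{t\ne\tau}b_t\le2D+\sum_t\E\pi_t$. This is at most four times his expected payment.
\end{proof}

\begin{theorem}\label{thm:six}
In every downward-closed environment with independent, finitely supported types,
\[
\max\{\SRev,\;G^*/4\}\ \le\ \OPTo\ \le\ \OPTs\ \le\ 2\,\SRev+G^* .
\]
The following open mechanism is truthful and ex-post IR, and earns at least $\OPTs/6$.
\begin{enumerate}
\item[0.] (Pre-processing) Find an optimal static auction for each day. Find allocation rules that attain $G^*$, and convert them to the auctions $\mathcal A_t$.
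\item[1.] With probability $1/3$, run the optimal static auctions.
\item[2.] With probability $2/3$, run the membership mechanism.
\end{enumerate}
In a tractable environment it can be computed and run in polynomial time.
\end{theorem}

\begin{proof}
The inequalities follow from Lemmas~\ref{lem:relax}, \ref{lem:upper} and~\ref{lem:member}. The revenue is at least $\SRev/3+G^*/6=(2\,\SRev+G^*)/6$.

For the running time, use tables with $N=1$. Each $\Rev_t$ is a linear program over $\cP_t$, by \eqref{eq:bic}. So is $G^*$: maximize $\sum_i(\sum_t\E b^i_t-V^i_1)$ subject to $V^i_{k+1}=0$ and $V^i_t\ge\E\max(b^i_t,V^i_{t+1})$. Given the tables, program \eqref{eq:dual} is explicit.
\end{proof}

The theorem also limits what linking the days can gain.

\begin{corollary}\label{cor:log}
In the setting of Theorem~\ref{thm:six}, if $|T^i_t|\le d$ for all $i$ and $t$, then $\OPTs\le(4+\ln(kd))\,\SRev$.
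\end{corollary}

\begin{proof}
Take the auctions $\mathcal A_t$ of Theorem~\ref{thm:six}. Their total revenue is at most $\SRev$, so \eqref{eq:cover} gives $G^*\le\SRev+\sum_iG(u^i)$.

Let $R^i_t=\max_{a\ge0}a\Pr[u^i_t\ge a]$. Add the maximizing $a$ to $\mathcal A_t$ as an entry fee for bidder $i$. A type that declines receives $\emptyset$ and pays nothing, but its report is still used. This is a static auction, and the payments in Lemma~\ref{lem:match}(a) are nonnegative. Hence $\sum_iR^i_t\le\Rev_t$.

Fix a bidder and let $R=\sum_tR_t$. Since $\E u_t\le dR_t$, all his stopping values for $u$ are at most $dR$. By \eqref{eq:Gformula},
\[
G(u)\le\sum_t\int_0^{dR}\min\{1,R_t/a\}\,da=\sum_{t:R_t>0}R_t\Big(1+\ln\frac{dR}{R_t}\Big)\le R\,(1+\ln(kd)).
\]
The last step uses that a distribution on $k$ points has entropy at most $\ln k$. Sum over the bidders and apply Theorem~\ref{thm:six}.
\end{proof}

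Example~\ref{ex:intro} shows that logarithmic growth in $d$ is necessary.

\appendix

\section{Feedback Can Lower Revenue}\label{app:gap}

We show that $\OPTo<\OPTs$ is possible with two bidders, three days and one item per day. Let $A(a)$ be uniform on $\{a,2a\}$. Let $B(c)$ equal $c/\eta$ with probability $\eta$, and $c$ otherwise. Bidder 1 has the distributions $A(2),B(2),0$ on the three days, and bidder 2 has $0,A(1),B(1/2)$. We omit $O(\eta)$ terms below.

\paragraph{Sealed mechanisms.}
Give the first item to bidder 1. Give him the second if his first value was high or his second value is the rare one, and otherwise give it to bidder 2. Give bidder 2 the third item if his second value was high or his third value is the rare one. Set $W^i=0$ if bidder $i$'s value on his $A$-day is low. If it is high, set $W^1=v^1_2-2+2\eta$ and $W^2=v^2_3-1/2$. These have means $2$ and $(1-\eta)/2$, which is exactly what \eqref{eq:relaxIC} requires on the $A$-days. The constraints for the other days are immediate. The two bidders pay $5$ and $5/4$ in expectation. By Theorem~\ref{thm:fptas}, $\OPTs\ge25/4$.

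\paragraph{Open mechanisms.}
Consider a bidder with an $A(a)$-day followed by a $B(c)$-day. Let $y_L$ and $y_H$ be his probabilities of winning on the first of these with the low and the high value. Let $z_L$ and $z_H$ be his probabilities of winning on the second with the common value, after a low and a high value.

His expected welfare is at most $ay_L/2+ay_H+c(z_L+z_H)/2+c$. Because the rare type can imitate the common one, his expected utility is at least $cz_L$ after a low value and at least $cz_H$ after a high value. Because the high type can imitate the low one, the latter utility is also at least $cz_L+ay_L$. So he pays at most
\[
c+ay_H+\tfrac12\min\{ay_L,\ c(z_H-z_L)\}.
\]

From now on let $z_L,z_H$ refer to bidder 1, who thus pays at most $4+z_H-z_L$. In an open mechanism the bound applies to bidder 2 separately after each first report of bidder 1. After a low report, bidder 2 pays at most $1/2+1+1/4=7/4$. After a high report, supply gives $(y_L+y_H)/2\le1-z_H$, so he pays at most $1/2+2(1-z_H)$. In total,
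\[
\OPTo\ \le\ 4+z_H-z_L+\tfrac78+\tfrac14+(1-z_H)\ \le\ \tfrac{49}8 .
\]
Since $49/8<25/4$, the gap is strict for small $\eta$.

\section{Black-Box Versions}\label{app:blackbox}

When tables cannot be computed exactly, they can be estimated. Call a mechanism \emph{$\epsilon$-truthful} if no reporting strategy gains more than $\epsilon$ in expectation. For open mechanisms this must hold after every history.

\begin{theorem}
In the setting of Theorem~\ref{thm:six}, let all values lie in $[0,1]$. With probability at least $1-\epsilon$, in time polynomial in the input size and $1/\epsilon$, we can construct the following ex-post IR mechanisms.
\begin{enumerate}
\item[(a)] Suppose an oracle maximizes $\sum_i\phi^i(o^i)$ over $\F_t$ whenever each $\phi^i$ is a linear combination of bidder $i$'s types. Then we obtain a sealed $\epsilon$-truthful mechanism with revenue at least $\OPTs-\epsilon$.
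\item[(b)] Suppose an oracle is a $\beta$-approximation for maximizing $\sum_iq^iv^i(o^i)$ over $\F_t$, for all types $v^i$ and weights $q^i\in[0,1]$. Then we obtain an open $\epsilon$-truthful mechanism with revenue at least $G^*/(4\beta)-\epsilon$. If $\alpha$-approximate static auctions are also given, we obtain one with revenue at least $\OPTs/(2\alpha+4\beta)-\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\eta$ be $\epsilon$ divided by a sufficiently large polynomial in $n$. We use online gradient descent~\cite{Zinkevich} on a polytope $\Lambda$ of diameter $\Delta$. Suppose that we answer each iterate $\lambda_j$ with an affine function $\ell_j$ whose gradient has norm at most $L$, and that $\ell_j(\lambda_j)\ge\gamma$. After $J$ rounds, the average of the $\ell_j$ is at least $\gamma-O(\Delta L/\sqrt J)$ everywhere on $\Lambda$. If the gradients are known only up to an error $\delta\le L$ in norm, a further $\Delta\delta$ is lost. Below, $\Delta$ and $L$ are polynomial, and gradients can be estimated by sampling, by Hoeffding's inequality. So in polynomial time, and with high probability, the total loss is at most $\eta$.

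(a) Since $\OPT\le n$, Lemma~\ref{lem:discretize} gives $\LP_N\ge\OPT-\eta$ for $N=\lceil kn^2/\eta\rceil$. Let $K$ be the set of $(\hat w,U,C)$ that satisfy \eqref{eq:a}--\eqref{eq:c}, with the entries of $\hat w$ restricted only to $[0,1]$. Let $\Phi\le n$ be the objective of the rank program on $K$. Let $\Lambda$ be the cube with one coordinate in $[-B,B]$ per table entry, where $B=(n+1)/\eta$.

Given $\lambda_j$, maximize $\Phi(\hat w,C)+\langle\lambda_j,w-\hat w\rangle$ over $K$ and $w\in\prod_t\cP_t$. This splits into an explicit linear program and one virtual welfare maximizer per day. The maximum is at least $\LP_N$. Let $\ell_j$ be the same expression, at the maximizer, as a function of $\lambda$. The averages of the responses then satisfy
\[
\Phi(\hat w,C)-B\,\|w-\hat w\|_1\ \ge\ \LP_N-\eta .
\]
As $\LP_N\ge0$, this forces $\|w-\hat w\|_1\le\eta$.

Run the mechanism of Theorem~\ref{thm:fptas} with the averaged $(U,C)$ and the uniform mixture of the maximizers, whose true table is $w$. A truthful bidder's utility is his rebate, so his continuation values are exactly $C_t(r)$. Constraint \eqref{eq:a} holds for $w$ up to $2\eta$, so no strategy gains more than $2k\eta$. The revenue is at least $\Phi-\eta\ge\OPT-3\eta$.

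(b) Take $\Lambda=\prod_iQ^i$. Given $q_j$, allocate on each day by running the oracle with the weights $(q_j)^i_t(v^i_t)$. Let $b_j$ be the resulting interim values, and let $\ell_j(q)=\sum_{i,t}\E[q^i_t\,(b_j)^i_t]$. By \eqref{eq:minimax}, $\ell_j(q_j)\ge G^*/\beta$. So the uniform mixture of these rules has $\sum_iG(b^i)\ge G^*/\beta-\eta$.

Estimate its tables to within $\eta$ in each entry, and solve \eqref{eq:dual} with the estimates. Use the resulting matchings, with $u$ as the rebate. Then the incentive inequality in \eqref{eq:bic} holds up to $2\eta$, and the first inequality in \eqref{eq:cover} holds up to $\eta$. Each expected static payment is within $\eta$ of $\E\pi$. The rebates, and hence the numbers $S_t$, are known exactly. So in the proof of Lemma~\ref{lem:member} a bidder gains at most $2k\eta$ by deviating, and the revenue bound falls by $O(n\eta)$.

For the last claim, run the static auctions and this mechanism with probabilities proportional to $2\alpha$ and $4\beta$, and apply Lemma~\ref{lem:upper}.
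\end{proof}

\end{document}
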